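# Limits to the Invariance of Hitting Times and Probabilities for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krak, T'Joens and De Bock showed that the bounds on expected hitting times and hitting probabilities of a finite imprecise Markov chain do not change when its homogeneous members are supplemented with all processes that obey the local models given their entire history. We ask whether one can also add the processes that obey them given the present state and any $k$ past transitions. For irreducible models in which some path avoids the target forever, the resulting upper expected hitting time is finite exactly when $k\ge3$ and the affine hull of the local models has a finite upper expected hitting time. If the original model has a finite one and its hull does not, finiteness sets in when $k$ grows logarithmically with time. For arbitrary models on $N\ge3$ states, an upper hitting probability $p\in(0,1)$ increases to at most $\min\{1,(N-2)p/(1-p)\}$, and a single example attains this for every $k$. The increase is bounded by a model-independent factor if and only if $k$ grows at least like a power of time.

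## 1 Introduction

Two basic inferences for a Markov chain are the probability that it ever enters a set of states $A$, and the expected time that this takes. An *imprecise Markov chain* replaces the transition matrix by a set $\mathcal T$ of such matrices, and these inferences by lower and upper bounds over the processes that are compatible with $\mathcal T$.

Compatibility has more than one meaning. One may admit only the homogeneous Markov chains with a matrix in $\mathcal T$ [2]. Under *epistemic irrelevance* [3], one admits every process whose next step, given the whole past, is governed by a row of $\mathcal T$. Krak, T'Joens and De Bock [1] proved that these two choices, as well as a game-theoretic one, give the same hitting bounds. For these inferences, then, neither homogeneity nor the Markov property matters.

Epistemic irrelevance is still a strong assumption, since it constrains the process after each of exponentially many histories. Here we impose the constraints only conditionally on the present state and $k$ past transitions, chosen anywhere in the past. We call $k$ the *order*, and allow it to grow with the time $n$. If $A$ cannot be left, the invariance extends to every order. Otherwise it breaks down, and we quantify how.

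Our first main result concerns irreducible models in which some path avoids $A$ forever. If the upper expected hitting time is finite for the affine hull of $\mathcal T$, then the upper tail probabilities at order $k$ are $\Theta(n^{-\lceil k/2\rceil})$, and the upper expectation is finite precisely from order three on. If it is finite for $\mathcal T$ but not for the hull, no constant order suffices and the threshold is of order $\log n$. Arbitrarily little imprecision can move a model from the first case to the second.

Our second main result gives the exact worst case for upper hitting probabilities on $N$ states. It is the same at every constant order. In particular, an upper hitting probability of $1/(N-1)$ can become $1$ at all constant orders. We deduce that polynomial growth of the order is necessary and sufficient for losing only a model-independent factor.

Work following [1] has treated computation [4, 6], continuous time [5], and the relation between the two inferences [7]. We know of no study of hitting bounds beyond epistemic irrelevance. The closest results concern limited independence. For $d$-wise independent bits with a fixed bias, the largest probability that $n$ bits all equal one is $\Theta(n^{-\lfloor d/2\rfloor})$. The upper bound is due to Benjamini, Gurel-Gurevich and Peled [8], and the lower bound to Peled, Yadin and Yehudayoff [9], who also treat growing $d$. In our terms, this concerns a single matrix with identical rows. Theorem 4 extends the lower bound, for fixed $d$, to all finite irreducible chains, including periodic ones and those with forbidden transitions. Non-Markov processes with Markovian two-time marginals go back at least to Feller [10], and maximal inequalities under limited independence are studied by Narayanan [11].

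Three of the proofs are given in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be a set of $N<\infty$ states. We fix a non-empty target $A\subset\mathcal X$ and a starting state $x_0\notin A$. A *process* is a probability law $P$ for a sequence $X_0,X_1,\dots$ in $\mathcal X$ with $X_0=x_0$. We write $X_{0:n}=(X_0,\dots,X_n)$, and call $Y_t=(X_t,X_{t+1})$ the *transition* at time $t$. Indicators are denoted by $\mathbb I$.

### 2.1 Imprecise Markov Chains

As in [1], the set $\mathcal T$ is non-empty, closed and convex, and has separately specified rows. That is, $\mathcal T=\prod_x\mathcal T_x$ for closed convex sets $\mathcal T_x$ of probability vectors. Its upper transition operator is $[\overline Tf](x)=\max_{q\in\mathcal T_x}q\cdot f$. A transition $(x,y)$ is *admissible* if $q(y)>0$ for some $q\in\mathcal T_x$. A path is admissible if it starts in $x_0$ and all its transitions are admissible.

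The set $\mathcal P^{\rm H}$ consists of the homogeneous Markov chains with a matrix in $\mathcal T$. The set $\mathcal P^{\rm I}$ consists of the processes with $P(X_{n+1}=\cdot\mid X_{0:n})\in\mathcal T_{X_n}$ almost surely, for all $n$.

### 2.2 Hitting Times and Probabilities

Let $H=\inf\{n:X_n\in A\}$. We write $\underline h,\overline h$ for the infimum and supremum of $\mathbb E_P[H]$ over $\mathcal P^{\rm I}$, and $\underline p,\overline p$ for those of $P(H<\infty)$. Viewed as functions of the starting state, the upper bounds are denoted by $\overline h_A$ and $\overline p_A$.

**Theorem 1** ([1, Sections 2.3 and 3]). *The four bounds are the same over $\mathcal P^{\rm H}$ as over $\mathcal P^{\rm I}$, and $\overline h$ is attained in $\mathcal P^{\rm H}$. The functions $\overline h_A$ and $\overline p_A$ are the minimal non-negative solutions of*
$$\overline h_A=\mathbb I_{A^c}+\mathbb I_{A^c}\cdot\overline T\,\overline h_A,\qquad \overline p_A=\mathbb I_A+\mathbb I_{A^c}\cdot\overline T\,\overline p_A. \tag{1}$$
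*Moreover, the infima over $\mathcal P^{\rm I}$ of $\mathbb E_P[H\wedge n]$ and $P(H\le n)$ converge to $\underline h$ and $\underline p$ as $n\to\infty$.*

### 2.3 Irrelevance of Limited Order

**Definition 2.** A *test of size $j$ at time $n$* is an event
$$B=\{X_n=x\}\cap\{Y_t=e_t\text{ for all }t\in I\},$$
where $I\subseteq\{0,\dots,n-1\}$ has $j$ elements. An *order* is a non-decreasing map $\kappa:\mathbb N_0\to\mathbb N_0$. The set $\mathcal P^\kappa$ consists of the processes such that $P(X_{n+1}=\cdot\mid B)\in\mathcal T_x$ for every $n$ and every such test of size at most $\kappa(n)$ with $P(B)>0$.

The four bounds over $\mathcal P^\kappa$ are written $\underline h^\kappa,\overline h^\kappa,\underline p^\kappa,\overline p^\kappa$. Constant orders are denoted by $k$. We have
$$\mathcal P^0\supseteq\mathcal P^1\supseteq\cdots\qquad\text{and}\qquad\bigcap_k\mathcal P^k=\mathcal P^{\rm I}\supseteq\mathcal P^{\rm H}.$$
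All these processes follow admissible paths almost surely. The condition in Definition 2 is equivalent to
$$\mathbb E_P[\mathbb I_Bf(X_{n+1})]\le\mathbb E_P\bigl[\mathbb I_B[\overline Tf](X_n)\bigr]\quad\text{for all }f:\mathcal X\to\mathbb R. \tag{2}$$
Inequality (2) extends to disjoint unions of tests. In particular, it holds for events determined by $X_n$ and $\kappa(n)$ earlier states.

Part of Theorem 1 survives.

**Proposition 3.** *If no admissible transition leaves $A$, then all four bounds over $\mathcal P^0$ equal those over $\mathcal P^{\rm I}$. For any $A$, we have $\underline h^k\to\underline h$ and $\underline p^k\to\underline p$ as $k\to\infty$.*

*Proof.* Given $P\in\mathcal P^0$, form the Markov chain whose row $x$ at time $n$ is $P(X_{n+1}=\cdot\mid X_n=x)$. Where this is undefined, use any element of $\mathcal T_x$. This chain belongs to $\mathcal P^{\rm I}$ and has the same one-time marginals as $P$. If $A$ cannot be left, these marginals determine the law of $H$.

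For $P\in\mathcal P^k$, every history up to time $k$ is a test. Hence $X_{0:k}$ has the same law as under some element of $\mathcal P^{\rm I}$, and the last part of Theorem 1 applies. ∎

It remains to study the upper bounds when $A$ can be left.

## 3 Thresholds and Counterexamples

### 3.1 Upper Expected Hitting Times

Throughout this subsection we assume:

- **(A1)** $\mathcal T$ contains an irreducible matrix.
- **(A2)** Some infinite admissible path avoids $A$.

If (A2) fails, then $H<N$ almost surely at every order.

Fix $T^\circ$ in the relative interior of $\mathcal T$. Let $P^\circ$ be its Markov chain, with expectation $\mathbb E^\circ$. The matrix $T^\circ$ is positive on all admissible transitions, so it is irreducible. Along each residue class modulo its period, each entry of $(T^\circ)^n$ either vanishes identically or has a positive limit. We can therefore fix $c\in(0,\frac12]$ such that
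$$\text{every positive entry of every power of $T^\circ$ is at least $c$.} \tag{3}$$

Let $\mathcal Q^d$ be the set of processes under which any $d$ transitions have the same joint law as under $P^\circ$. Then $\mathcal Q^{k+1}\subseteq\mathcal P^k$. Our basic lower bound involves only the single chain $P^\circ$, and is proved in Appendix A.

**Theorem 4.** *Assume (A1) and (A2). Let $d\ge1$ and $r=\lfloor d/2\rfloor$. There is an $\varepsilon>0$ such that*
$$\sup_{P\in\mathcal Q^d}P(H>n)\ge\varepsilon n^{-r}\quad\text{for all }n\ge1.$$
*If $d\ge2$, then some $P\in\mathcal Q^d$ has $\mathbb E_P[H^r]=\infty$.*

For the converse bounds, let $R$ be the set of states that an admissible path can reach while avoiding $A$. Every admissible successor of a state in $R$ lies in $R\cup A$. By (1), if $\overline h<\infty$ then $\overline h_A$ is finite on $R$.

**Lemma 5.** *If $\overline h<\infty$, there are $K<\infty$ and $\rho\in(0,1)$ such that $P(H>t+m)\le K\rho^m$ for every order $\kappa$, every $P\in\mathcal P^\kappa$ and all $t,m$ with $m\le\kappa(t)$.*

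*Proof.* Let $v=\overline h_A$ on $R$ and $v=0$ elsewhere. Put $K=\max\{2,\max v\}$ and $\rho=1-1/K$. On $R$, we have $v\ge1$ and $\overline Tv=v-1\le\rho v$.

The event $B_j=\{X_t,\dots,X_{t+j}\in R\}$ is a disjoint union of tests of size $j$ at time $t+j$. For $j<m$, inequality (2) gives
$$\mathbb E_P[\mathbb I_{B_{j+1}}v(X_{t+j+1})]\le\rho\,\mathbb E_P[\mathbb I_{B_j}v(X_{t+j})].$$
Hence $P(H>t+m)\le P(B_m)\le K\rho^m$. ∎

Let $\widehat{\mathcal T}_x$ be the set of probability vectors in the affine hull of $\mathcal T_x$, and let $\widehat{\mathcal T}=\prod_x\widehat{\mathcal T}_x$. This model retains only the equality constraints of $\mathcal T$, and has the same admissible transitions. Write $\widehat h$ and $\widehat h_A$ for its upper expected hitting times in the sense of Section 2.2. Then $\widehat h\ge\overline h$. The behaviour at limited order depends on whether $\widehat h$ is finite.

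**Theorem 6.** *Assume (A1), (A2) and $\widehat h<\infty$. Let $k\ge0$ and $r=\lceil k/2\rceil$. Then*
$$\sup_{P\in\mathcal P^k}P(H>n)=\Theta(n^{-r})\quad\text{as }n\to\infty.$$
*For real $s>0$, the upper moment $\sup_{P\in\mathcal P^k}\mathbb E_P[H^s]$ is finite if and only if $s<r$. In particular, $\overline h^k<\infty$ if and only if $k\ge3$. Finally, $\overline h^k-\overline h$ tends to zero at least exponentially fast in $k$.*

*Proof.* The lower bounds follow from Theorem 4 with $d=k+1$. The upper bound is trivial for $k=0$, so let $k\ge1$ and $P\in\mathcal P^k$.

Let $u=\widehat h_A$ on $R$ and $u=0$ elsewhere. Let $W_x$ be the space of vectors orthogonal to all of $\mathcal T_x$. The probability vectors orthogonal to $W_x$ are exactly those in $\widehat{\mathcal T}_x$. For $x\in R$, equation (1) for $\widehat{\mathcal T}$ and linear programming duality give
$$u(x)-1=\max_{q\in\widehat{\mathcal T}_x}q\cdot u=\min_{g\in W_x}\max_y\bigl(u(y)-g(y)\bigr).$$
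So some $g_x\in W_x$ satisfies $g_x(y)\ge1+u(y)-u(x)$ for all $y$. Put $g_x=0$ for $x\notin R$, and let $b\ge1$ bound all $|g_x(y)|$. Define $D_t=g_{X_t}(X_{t+1})$ and $\Sigma_n=\sum_{t<n}D_t$. By telescoping, $\Sigma_n\ge n-\widehat h$ almost surely on $\{H>n\}$.

A polynomial $\psi$ of degree at most $k$, evaluated at $\Sigma_n$, is a sum of functions of at most $k$ past transitions. Therefore $\mathbb E_P[\psi(\Sigma_n)D_n]=0$.

Let $\varphi$ be a convex polynomial of degree at most $2r$. For $|D|\le b$,
$$\varphi(y+D)\le\frac{\varphi(y+b)+\varphi(y-b)}2+D\,\frac{\varphi(y+b)-\varphi(y-b)}{2b}.$$
The coefficient of $D$ has degree at most $2r-1\le k$ in $y$. The first term is again a convex polynomial of degree at most $2r$. Iterating, we can replace each $D_t$ by $b$ times an independent fair sign. This yields
$$\mathbb E_P[\Sigma_n^{2r}]\le(2r-1)!!\,(b^2n)^r\le(rb^2n)^r.$$
Markov's inequality now gives
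$$P(H>n)\le(4rb^2/n)^r\quad\text{for }n\ge2\widehat h, \tag{4}$$
which proves the claims about tails and moments.

For the last claim, let $k\ge3$ and $n_1=\lceil8rb^2+2\widehat h\rceil$. As in Proposition 3, $\sum_{n\le k}P(H>n)\le\overline h$. Apply Lemma 5 for $k<n\le n_1$, and (4) for $n>n_1$. This gives $\overline h^k-\overline h\le n_1(K\rho^k+2^{-r})$, where $n_1=O(k)$. ∎

This convergence cannot be improved to eventual equality, or to a faster than exponential rate. The proof of the next statement is in Appendix A.

**Proposition 7.** *If $\mathcal T$ is a singleton that satisfies (A1) and (A2), there is a $\gamma>0$ such that $\overline h^k\ge\overline h+\gamma^{k+2}$ and $\underline h^k\le\underline h-\gamma^{k+2}$ for all $k$.*

When $\widehat h$ is infinite, even convergence fails.

**Theorem 8.** *Assume (A1), (A2) and $\overline h<\infty=\widehat h$. For every $k$, some $P\in\mathcal P^k$ has $P(H=\infty)>0$. Moreover, there are $c_1,c_2>0$ such that:*

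1. *$\overline h^\kappa=\infty$ if $\kappa(n)\le c_1\log n$ for all large $n$;*
2. *$\overline h^\kappa<\infty$ if $\kappa(n)\ge c_2\log n$ for all large $n$.*

*Proof.* By Theorem 1, some $S\in\widehat{\mathcal T}$ has an infinite expected hitting time. Its chain is finite and homogeneous, so it avoids $A$ forever with some probability $\beta>0$. Since $T^\circ$ is a relative interior point, there is an $\eta\in(0,1)$ with $(1-\alpha)T^\circ+\alpha S\in\mathcal T$ for all $\alpha\in[0,\eta]$.

Given $\kappa$, draw a time $\tau\in\mathbb N_0\cup\{\infty\}$ with
$$P(\tau>n)=\tfrac12\eta\,c^{2\kappa(n)+1}.$$
Let the process use $S$ at times $n<\tau$, and $T^\circ$ from then on.

Consider a non-null test $B$ of size at most $\kappa(n)$ at time $n$, with present state $x$. It contains an admissible path and prescribes at most $2\kappa(n)+1$ states. By (3),
$$P(B)\ge P(\tau=0)P^\circ(B)\ge\tfrac12c^{2\kappa(n)+1}.$$
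Given $B$, the next state has law $(1-\alpha)T^\circ(x,\cdot)+\alpha S(x,\cdot)$, where $\alpha=P(\tau>n\mid B)\le\eta$. Thus $P\in\mathcal P^\kappa$. Since $P(H>n)\ge\beta P(\tau>n)$, this proves the claim for constant orders. It also proves item 1, with $c_1=1/(2\log(1/c))$.

For item 2, apply Lemma 5 with $t=\lfloor n/2\rfloor$ and $m=\min\{t,\kappa(t)\}$. The resulting bound on $P(H>n)$ is summable once $c_2\log(1/\rho)>1$. ∎

For example, take two states with all transition probabilities equal to $\frac12$. Then order three suffices for finiteness. Now let these probabilities range over $[\frac12-\varepsilon,\frac12+\varepsilon]$, with $0<\varepsilon<\frac12$. The bound $\overline h$ only moves from $2$ to $2/(1-2\varepsilon)$. However, $\widehat{\mathcal T}$ now contains the identity, so $\overline h^k=\infty$ for every $k$.

### 3.2 Upper Hitting Probabilities

We now drop (A1) and (A2). Put $z=\overline p_A$ and $Z_t=z(X_t)$. By (1), and because $z\le1$ with equality on $A$, we have $\overline Tz\le z$ everywhere. So $Z$ is a supermartingale under every $P\in\mathcal P^{\rm I}$. Under $P\in\mathcal P^0$, we still have $\mathbb E_P[Z_{t+1}\mid X_t]\le Z_t$, and hence $\mathbb E_P[Z_t]\le\overline p$.

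**Theorem 9.** *Let $N\ge3$. Every model on $N$ states with $\overline p<1$ satisfies, for every order $\kappa$,*
$$\overline p^\kappa\le\min\Bigl\{1,\ (N-2)\frac{\overline p}{1-\overline p}\Bigr\}. \tag{5}$$
*Conversely, for each $p\in(0,1)$ there is a model on $N$ states with $\overline p=p$ that attains equality in (5) for every order with $\liminf_n\kappa(n)n^{-1/(N-2)}=0$. This includes all constant orders.*

*Proof.* **The bound.** Let $P\in\mathcal P^0$. If $\overline p=0$, then $P(X_t\in A)\le\mathbb E_P[Z_t]=0$ for all $t$. So suppose that $\overline p>0$.

The function $(z-\min z)/(1-\min z)$ also solves the second equation in (1). Minimality therefore forces $\min z=0$. Consequently $z$ takes at most $N-1$ values in $[\overline p,1]$, including both endpoints. Two consecutive ones, $\alpha<\beta$, must satisfy $\beta-\alpha\ge(1-\overline p)/(N-2)$. As $z$ has no value strictly between them,
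$$\mathbb I_{\{Z_t\le\alpha\}}(Z_{t+1}-Z_t)\ge (Z_{t+1}\wedge\alpha)-(Z_t\wedge\alpha)+(\beta-\alpha)\mathbb I_{\{Z_t\le\alpha<Z_{t+1}\}}.$$
The left side has non-positive expectation. Summing over $t$ gives
$$(\beta-\alpha)\sum_tP(Z_t\le\alpha<Z_{t+1})\le\overline p.$$
Every path that reaches $A$ makes such a crossing, so (5) follows.

**The model.** Let $M=N-1$, $\mathcal X=\{0,\dots,M\}$, $A=\{M\}$ and $x_0=1$. State $0$ is absorbing, and state $M$ always moves to $M-1$. For $0<j<M$, let $\mathcal T_j$ consist of the probability vectors $q$ on $\{j-1,j,j+1\}$ with
$$q(j+1)\le\lambda_jq(j-1),\qquad\text{where }\lambda_1=\frac{(M-1)p}{1-p}\text{ and }\lambda_j=1\text{ for }j>1.$$
Consider the function that is $0$ at $0$ and $p+(j-1)(1-p)/(M-1)$ at $j\ge1$. It solves the second equation in (1), so $\overline p\le p$. Under the chain that never holds at $0<j<M$ and meets all constraints with equality, this function is a martingale until $\{0,M\}$ is reached. Hence $\overline p=p$.

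**The process.** The idea is to offset upward moves by the downward moves of paths that have already made an upward excursion. The excursions are so brief that a test rarely sees them.

Fix $k\ge1$ and $m\ge2$, and put $\theta_j=\min\{1,\lambda_j\}$. We define procedures $\Pi_M,\dots,\Pi_1$, which use independent randomness. Procedure $\Pi_j$ starts on the first arrival in $j$. It ends with a step to $j-1$, after at most $\Delta_j$ steps.

Procedure $\Pi_M$ steps down immediately, so $\Delta_M=1$. For $j<M$, let $w=\Delta_{j+1}+1$. Call the times $0,w,\dots,(m^2k-1)w$ after arrival *slots*, and divide them into $m$ consecutive *epochs* of $mk$ slots. Procedure $\Pi_j$ acts as follows.

1. It picks a uniformly random slot at which to step down.
2. If that slot is not in the first epoch, then with probability $\theta_j(1-1/m)$ it also picks a uniformly random slot in the preceding epoch. At this slot it makes an *excursion*: it steps up and runs $\Pi_{j+1}$, which returns it to $j$ by the next slot.
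3. At all other times it stays in $j$.

We may take $\Delta_j=m^2kw\le2m^2k\Delta_{j+1}$. Let $P$ run $\Pi_1$ and then remain in $0$. This process is absorbed by time $(2m^2k)^{M-1}$, and
$$P(H<\infty)=\theta_1(1-1/m)^{2(M-1)}. \tag{6}$$

**Compatibility.** We claim that $P\in\mathcal P^k$. States $0$ and $M$ need no check. Consider a test $B$ of size at most $k$ at time $n$, with present state $0<j<M$.

By convexity of $\mathcal T_j$, we may also condition on the whole path up to the first arrival in $j$, at a time $\sigma\le n$. We do so for the rest of this step. The process never returns to $j$ after $\Pi_j$ ends. So $B$ now concerns only a fresh run of $\Pi_j$, and prescribes at most $k$ transitions in $[\sigma,n)$.

If $n$ is not a slot, the process stays in $j$, which is allowed. If a prescribed transition differs from $(j,j)$, the only excursion has already occurred. An upward step is then impossible, which is also allowed.

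In the remaining case, $n$ is a slot and all prescribed transitions are $(j,j)$. The probability that the excursion starts at $n$ gives
$$P(B,\ X_{n+1}=j+1)\le\frac{\theta_j(1-1/m)}{m^2k}.$$
Given that the downward slot is $n$, the test fails only if an excursion covers a prescribed time. Each prescribed time can be covered from at most one slot. So this has probability at most $k/(mk)$, and
$$P(B,\ X_{n+1}=j-1)\ge\frac{1-1/m}{m^2k}.$$
The ratio of the two probabilities is at most $\theta_j\le\lambda_j$, which proves the claim.

Finally, let $\kappa$ satisfy the growth condition. Given $m$, choose $n$ such that $k=\max\{1,\kappa(n)\}$ satisfies $(2m^2k)^{M-1}\le n$. Then $P$ is absorbed by time $n$, so $P\in\mathcal P^\kappa$. Letting $m\to\infty$ in (6) gives $\overline p^\kappa\ge\theta_1$, which is the right side of (5). ∎

For $p=1/M$, this model describes a gambler who starts with one unit and may make fair or unfavourable unit bets. She reaches $M$ with probability at most $1/M$. Yet for every $k$, there are processes under which she reaches $M$ with probability arbitrarily close to one, although no test of size $k$ ever finds a bet to be favourable.

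The loss in (5) grows with the number of states. Our last result determines which orders prevent this. Its proof is in Appendix B.

**Theorem 10.** *For an order $\kappa$, the following are equivalent:*

1. *There is a $C<\infty$ such that $\overline p^\kappa\le C\,\overline p$ for all finite $\mathcal X$ and all $\mathcal T$, $A$ and $x_0$.*
2. *There is an $\alpha>0$ such that $\kappa(n)\ge n^\alpha$ for all large $n$.*

## 4 Summary and Discussion

The models $\mathcal P^k$ decrease to $\mathcal P^{\rm I}$, but the invariance of [1] extends to none of them. The lower bounds always converge as $k\to\infty$, while both upper bounds can fail to. Under (A1) and (A2), a finite upper expected hitting time is preserved either from order three or from a logarithmic order, and the affine hull decides which. Controlling upper hitting probabilities up to a model-independent factor requires a polynomial order.

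The proof in [1] for upper expected hitting times begins by making $A$ absorbing. Our results show that this step changes the answer at limited order. Once $A$ can be left, paths that have visited it can mask the behaviour of paths that have not.

We leave three questions open: the classification of upper expected hitting times without (A1), the best constants in Theorem 8, and whether the exponent $1/(N-2)$ in Theorem 9 is optimal for fixed $N$.

## Appendix A. Proofs of Statements in Section 3.1

We use linear programming duality as in [8, 9], combined with hypercontractivity as in [13]. The additional difficulty is that $P^\circ$ is not a product measure, which we resolve in Lemma 12. We begin with the product case, where a function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates. Throughout, $r=\lfloor d/2\rfloor$.

**Lemma 11.** *For $d\ge1$ and $\lambda\in(0,\frac12]$, there are $C_0,\delta_0>0$ with the following property. Let $\mu$ be a product of $m$ finite probability spaces in which every outcome has probability at least $\lambda$. Let $G$ have degree at most $d$, and let $a,b\ge0$. If $G\ge-b$ and $\mu(|G|>a)<\delta_0$, then $\max G\le C_0(b+am^r)$.*

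*Proof.* Hypercontractivity [12, Theorem 10.21] gives $\|G\|_4^4\le(9/\lambda)^d\|G\|_2^4$. Put $\delta_0=\frac9{16}(\lambda/9)^d$. By the Paley–Zygmund inequality, $\mu(|G|>\|G\|_2/2)\ge\delta_0$ unless $G=0$. Hence $\|G\|_2\le2a$.

Let $G=\sum_{|U|\le d}G_U$ be the orthogonal decomposition of $G$ [12, Section 8.3]. Here $G_U$ depends only on the coordinates in $U$, and has mean zero in each of them. Put $G_j=\sum_{|U|=j}G_U$. Pointwise, $|G_U|\le\lambda^{-|U|/2}\|G_U\|_2$. By Cauchy–Schwarz,
$$|G_j|\le2a(m/\lambda)^{j/2}.$$
This settles the case of even $d$.

For odd $d$, fix a point $y$. Each $(1+\lambda)\mu_i-\lambda\delta_{y_i}$ is a probability measure. Integrating $G$ against their product gives $\sum_j(-\lambda)^jG_j(y)\ge-b$. Therefore $\lambda^dG_d(y)\le b+\sum_{j\le2r}|G_j(y)|$, and the claim follows. ∎

Let $\Omega_n$ be the set of admissible paths with $n$ transitions. A function on $\Omega_n$ has *degree at most $d$* if it is a sum of functions of at most $d$ transitions.

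Fix a positive multiple $\ell$ of the period of $T^\circ$ such that $(T^\circ)^\ell$ is positive within each cyclic class. Then, for any admissible paths $\omega,\omega'$, the state $\omega_t$ can be joined to $\omega'_{t+\ell}$ by exactly $\ell$ admissible transitions.

**Lemma 12.** *There are $C,\delta>0$, depending only on $T^\circ$ and $d$, with the following property. Let $n\ge1$, let $G$ have degree at most $d$ on $\Omega_n$, and let $a,b\ge0$. If $G\ge-b$ and $P^\circ(|G|>a)\le\delta$, then*
$$\max G\le C(b+an^r).$$

*Proof.* We fix the states at a sparse random set of times. This turns $P^\circ$ into a product measure, and we show that it often preserves a fixed fraction of the maximum. The second step uses symmetrisation, as in [14].

First choose a multiple $L$ of $d$ such that $|q(1)-q(0)|\le\frac12$ for every polynomial $q$ of degree at most $d$ that maps $\{0,\dots,L\}$ into $[0,1]$. This is possible because interpolation at $0,L/d,\dots,L$ bounds $|q'|$ on $[0,L]$ by $O_d(1/L)$.

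Divide time into *cells* $[2\ell i,2\ell(i+1)]$, and these into *groups* of $L$ consecutive cells. We use only the complete groups in $[0,n]$.

Let $\omega^*$ maximise $G$, and put $G^*=G(\omega^*)+b$. We may assume that $G^*>0$. Given $\omega\in\Omega_n$, choose for each cell an admissible patch that agrees with $\omega^*$ at both endpoints and with $\omega$ at the midpoint. For a set $\xi$ of cells, let $\omega^\xi$ be $\omega^*$ with the patches in $\xi$ inserted.

Each transition of $\omega^\xi$ depends on the status of at most one cell. So $G(\omega^\xi)+b$ is a multilinear polynomial of degree at most $d$ in the indicators of the cells, with values in $[0,G^*]$.

Let $q(s)$ be its mean when $s$ cells are selected uniformly from each group, independently between groups. A monomial with $u_g$ variables in group $g$ has mean $\prod_g\binom s{u_g}/\binom L{u_g}$. Thus $q$ is a polynomial of degree at most $d$. Since $q(0)=G^*$, we obtain $q(1)\ge G^*/2$. When one cell is selected from each group, it follows that
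$$G(\omega^\xi)+b\ge G^*/4 \tag{7}$$
with probability at least $1/3$.

Now draw $\omega$ from $P^\circ$, independently of this $\xi$. Let $\mu$ be $P^\circ$ conditioned to agree with $\omega$ at the selected midpoints. The mean of $\mu(|G|>a)$ is at most $\delta$. Take $\delta=\delta_0/4$, with $\delta_0$ from Lemma 11 for $\lambda=c^{4\ell L}$. Then $\mu(|G|>a)\ge\delta_0$ has probability at most $1/4$. So some outcome satisfies both (7) and $\mu(|G|>a)<\delta_0$.

Fix this outcome. The selected midpoints cut $[0,n]$ into at most $n$ segments, each with at most $4\ell L$ transitions. By the Markov property, $\mu$ is the product of the laws of these segments. Every possible value of a segment has probability at least $\lambda$. The function $G$ has degree at most $d$ on this product, and $\omega^\xi$ lies in its support. Lemma 11 and (7) give $G^*/4\le b+C_0(b+an^r)$. ∎

Taking $b=0$ and using Markov's inequality, we find that every non-negative $F$ of degree at most $d$ on $\Omega_n$ satisfies
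$$\max F\le(C/\delta)\,n^r\,\mathbb E^\circ[F]. \tag{8}$$

**Proof of Theorem 4.** For $t\ge1$, the map $\mathbb E^\circ[\,\cdot\mid X_{0:t}]$ does not increase the degree. Indeed, it replaces any dependence on transitions at times $\ge t$ by a dependence on $X_t$, which is part of $Y_{t-1}$.

Consequently, a law on $\Omega_n$ that agrees with $P^\circ$ on functions of degree at most $d$ becomes an element of $\mathcal Q^d$ when continued with $T^\circ$. For $f:\Omega_n\to\mathbb R$, finite-dimensional duality therefore gives
$$\max_{P\in\mathcal Q^d}\mathbb E_P[f]=\min\{\mathbb E^\circ[F]:F\ge f,\ F\text{ has degree at most }d\}. \tag{9}$$
Take $f=\mathbb I_{\{H>n\}}$. Every feasible $F$ is non-negative, and has $\max F\ge1$ by (A2). So (8) proves the first claim, with $\varepsilon=\delta/C$.

For the second claim, let $r\ge1$ and suppose that $V=\sup_{P\in\mathcal Q^d}\mathbb E_P[H^r]$ is finite. Put $C_1=CV/\delta$ and $a=1/(4C)$. Choose an integer $\Lambda\ge2$ with $\Lambda^r\ge2(C+1)C_1$, and let $n=\Lambda^J$.

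By (9), some $F\ge(H\wedge n)^r$ of degree at most $d$ has $\mathbb E^\circ[F]\le V$. Consider the non-negative martingale $F_t=\mathbb E^\circ[F\mid X_{0:t}]$. By (A2) and (8),
$$t^r\le\max F_t\le C_1t^r\qquad(1\le t\le n).$$

Let $t=\Lambda^j$ with $0\le j<J$, and put $G=F_{\Lambda t}-F_t$ and $b=C_1t^r$. Then $G\ge-b$ and $\max G\ge(\Lambda t)^r-b$. If $P^\circ(|G|>a)\le\delta$, Lemma 12 would give
$$(\Lambda t)^r\le(C+1)b+Ca(\Lambda t)^r\le\tfrac34(\Lambda t)^r,$$
which is false. So $P^\circ(|G|>a)>\delta$. Also, $P^\circ(F_t>2V/\delta)\le\delta/2$. Since $G$ has conditional mean zero given $X_{0:t}$,
$$\mathbb E^\circ[e^{-F_{\Lambda t}}]-\mathbb E^\circ[e^{-F_t}]=\mathbb E^\circ\bigl[e^{-F_t}(e^{-G}-1+G)\bigr]\ge\tfrac\delta2e^{-2V/\delta}(e^{-a}-1+a).$$
The right side is positive and does not depend on $j$ or $J$. The left sides sum over $j<J$ to at most one. This is a contradiction for large $J$.

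Hence $V=\infty$. Choose $P_i\in\mathcal Q^d$ with $\mathbb E_{P_i}[H^r]\ge2^i$. The mixture $\sum_{i\ge1}2^{-i}P_i$ belongs to $\mathcal Q^d$ and has an infinite $r$-th moment. ∎

**Proof of Proposition 7.** Let $n=(k+2)(N+\ell)$, and let $\omega^*\in\Omega_n$ avoid $A$. Divide $[0,n]$ into $k+2$ cells of length $N+\ell$. Each cell has an admissible patch that visits $A$ during its first $N$ steps and uses its last $\ell$ steps to rejoin $\omega^*$.

Let $\omega^\xi$ be $\omega^*$ with the cells in $\xi$ patched, and put $\nu=\sum_\xi(-1)^{|\xi|}\delta_{\omega^\xi}$. Any $k+1$ transitions miss a cell, so $\nu$ annihilates all functions of degree at most $k+1$. The paths $\omega^\xi$ are distinct, and each has $P^\circ$-probability at least $c^n$. Hence the laws $P^\circ\pm c^n\nu$ on $\Omega_n$, continued with $T^\circ$, belong to $\mathcal Q^{k+1}$.

Let $f=\mathbb E^\circ[H\mid X_{0:n}]$. In $\int f\,d\nu$, the terms that patch one of the first $k+1$ cells cancel in pairs, by toggling the last cell. What remains is $f(\omega^*)\ge n+1$, minus a hitting time of at most $n$. Thus $\int f\,d\nu\ge1$, and we can take $\gamma=c^{N+\ell}$. ∎

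## Appendix B. Proofs of Statements in Section 3.2

**Proof of Theorem 10.** If item 2 fails, then $\liminf_n\kappa(n)n^{-1/(N-2)}=0$ for every $N\ge3$. Theorem 9 then provides models with $\overline p=1/(N-1)$ and $\overline p^\kappa=1$. So item 1 fails.

For the converse we use chaining, as in the Rademacher–Menshov inequality; compare [11]. Assume item 2, and let $P\in\mathcal P^\kappa$.

Call a sequence of times $t_0<\dots<t_m$ *sparse* if $j<\kappa(t_j)$ for all $j<m$. Let $B$ be determined by $X_{t_0},\dots,X_{t_j}$. At each time in $[t_j,t_{j+1})$, this event is a disjoint union of tests of size at most $j+1$. So (2) and $\overline Tz\le z$ show that $Z$ is a supermartingale along every sparse sequence.

Let $\phi(y)=2y-y^2$, which is increasing on $[0,1]$. We have the identity
$$\phi(y)-\phi(y')=(y'-y)^2-\phi'(y)(y'-y).$$
Along a sparse sequence, it gives
$$\sum_{j<m}\mathbb E_P[(Z_{t_{j+1}}-Z_{t_j})^2]\le\mathbb E_P[\phi(Z_{t_0})]-\mathbb E_P[\phi(Z_{t_m})].$$
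The sequence $Z_{t_j}-Z_{t_0}$ is bounded above by its martingale part, whose second moment is at most the left side. Doob's $L^2$ inequality therefore yields
$$\mathbb E_P\Bigl[\bigl(\max_{0\le j\le m}(Z_{t_j}-Z_{t_0})\bigr)^2\Bigr]\le4\bigl(\mathbb E_P[\phi(Z_{t_0})]-\mathbb E_P[\phi(Z_{t_m})]\bigr). \tag{10}$$

Choose integers $i_0\ge J\ge1$ such that $\kappa(2^i)\ge\max\{i,2^{i/J}\}$ for all $i\ge i_0$. Put $n_0=2^{i_0}$ and $b_i=\lfloor i/J\rfloor$, so that $2Jb_i\ge i$ for $i\ge i_0$. For $0\le j\le2J$, let $\Gamma_j$ consist of the multiples of $2^{\max\{0,\,i-jb_i\}}$ in $[2^i,2^{i+1})$, over all $i\ge i_0$. These grids are nested and have three properties:

- Every initial segment of $\Gamma_0$ is sparse.
- If $s<t$ are consecutive in $\Gamma_{j-1}$, then $\Gamma_j\cap[s,t]$ is sparse. Indeed, for $s\in[2^i,2^{i+1})$ it has at most $2^{b_i}\le\kappa(s)$ steps.
- $\Gamma_{2J}$ contains every integer from $n_0$ on.

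Let $V_0=\sup_{u\in\Gamma_0}(Z_u-Z_{n_0})$. For $j\ge1$, let $V_j$ be the supremum of $Z_u-Z_s$ over consecutive $s<t$ in $\Gamma_{j-1}$ and $u\in\Gamma_j\cap[s,t]$. Apply (10), with monotone convergence for $V_0$ and a telescoping sum over the intervals for $j\ge1$. This gives
$$\mathbb E_P[V_j^2]\le4\mathbb E_P[\phi(Z_{n_0})]\le8\overline p.$$

Rounding a time down to each grid in turn shows that
$$\sup_{t\ge n_0}Z_t\le Z_{n_0}+\sum_{j=0}^{2J}V_j.$$
Since $\mathbb E_P[Z_{n_0}^2]\le\overline p$, the second moment of this supremum is at most $8(2J+2)^2\,\overline p$. Finally, $Z_t=1$ whenever $X_t\in A$, and $P(X_t\in A)\le\overline p$ for each $t<n_0$. Hence
$$P(H<\infty)\le\bigl(n_0+8(2J+2)^2\bigr)\,\overline p,$$
where the constant depends only on $\kappa$. ∎
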